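# Nonparametric Regression with Known Ordinary Smooth Berkson Error: Minimax Rates in Both Error Variances

Claude

*Autonomous unpublished manuscript*

**Abstract:** A curve of Hölder smoothness $s>1$ is to be estimated at an interior point of an equally spaced design. The predictor has a known, ordinary smooth Berkson error. The curve is periodic, or else the reciprocal of the error characteristic function is a polynomial, as it is for Laplace error. An estimator is constructed whose risk is bounded explicitly in the sample size $n$ and both error standard deviations, when these are at most one and sum to at least $1/n$. The response error distribution must be known, although symmetry and a variance bound suffice if $s\le2$. The bound is minimax up to a constant when the response error is normal and the measurement error has finite Fisher information. When the response error is small, the estimator can beat every linear estimator, including deconvolution kernel estimators, by a power of $n$. With fixed Laplace measurement error and no response error, its mean squared error is of order $n^{-4/5}$ for $s=2$ and $n^{-1}$ for $s\ge5/2$. Monotonicity is not required.

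**Key Words:** errors in variables, deconvolution, minimax risk, minimum distance

## 1. Introduction

Suppose that an experimenter selects the settings $X_i=i/n$, but that the values actually applied are $t_i$. The responses follow

$$Y_i=m(t_i)+\sigma_\epsilon\epsilon_i,\qquad X_i=t_i+\sigma_vv_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $v_i$ and the $\epsilon_i$ are two independent i.i.d. samples, each with mean zero and variance one. This is the model of Berkson (1950). We wish to estimate $m(x)$ at a given $x\in(0,1)$.

Perera and Schucany studied the estimator of Priestley and Chao (1972), with bandwidth $h$, for small $\sigma_v$. Their Theorem 1 gives a persistent bias $\sigma_v^2m^{(2)}(x)/2$ and a variance proportional to

$$\frac{\sigma_\epsilon^2+\sigma_v^2\,m^{(1)}(x)^2}{nh}. \tag{1.2}$$

Their Theorem 2 recovers the mean squared error $n^{-4/5}$, on the hypothesis that a suitable bias correction exists.

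Later work removes the bias by deconvolving $E(Y\mid X)$ with a known error distribution. See Delaigle, Hall and Qiu (2006), Carroll, Delaigle and Hall (2007), and Holzmann and Meister (2024). Closest to our setting are Proksch, Bissantz and Holzmann (2020), who use a deconvolution kernel on a fixed, expanding design. Given the design and the tuning constants, these estimators are linear in the responses. They inherit both terms of (1.2), and deconvolution magnifies both. Meister (2010) found logarithmic optimal rates for normal measurement error. Wang (2004) used second moments in parametric models, and Schennach (2013) used an instrument in place of a known error distribution.

Shrinking error variances have been studied in density estimation by Delaigle (2008) and Rimal and Pensky (2018), and in monotone regression with unpaired data by Durot and Mukherjee (2024). We know of no earlier determination of the minimax risk in (1.1) jointly in $n$, $\sigma_v$ and $\sigma_\epsilon$.

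We determine it for known, ordinary smooth measurement error, under the conditions of Section 2. Section 3 gives a nonlinear estimator that is consistent even for fixed $\sigma_v$, and whose risk does not contain the magnified second term of (1.2). Section 4 shows that its rate is optimal under two further regularity conditions, and that linear estimators miss this rate when the measurement error dominates. The proofs are in the Appendix.

## 2. Berkson Models

The source of the gain can be seen in a straight line. If $m(t)=b_0+b_1t$, then

$$Y_i=m(X_i)+\sigma_\epsilon\epsilon_i-b_1\sigma_vv_i .$$

A linear estimator treats the last two terms alike, and the last remains when $\sigma_\epsilon=0$. Yet if $\sigma_\epsilon=0$ and $b_1>0$, the event $Y_i>m(x)$ is exactly the event $t_i>x$. The signs of $Y_i-\theta$ therefore locate the point at which $m$ crosses the level $\theta$, with no smoothing bias. The same is true of any increasing curve. A general curve may cross a level many times, or touch it, and the main task is to separate one crossing from the others.

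Fix $s>1$ and $L>0$, and let $p$ be the largest integer less than $s$. Let $\mathcal H(s,L)$ consist of the functions on $\mathbb R$ with

$$|m^{(k)}|\le L\quad(0\le k\le p),\qquad |m^{(p)}(t)-m^{(p)}(t')|\le L|t-t'|^{s-p}.$$

Write $\phi$ for the characteristic function of $v_i$. The following conditions are in force throughout.

**(A1)** The $v_i$ have a known density $f$ of bounded variation, $E|v_i|^s<\infty$, and for some $\beta\ge1$,

$$|\phi(u)|\ge c(1+|u|)^{-\beta},\qquad |\phi'(u)|\le C(1+|u|)^{-\beta-1}.$$

**(A2)** The class $\mathcal M$ of curves consists of the members of $\mathcal H(s,L)$ with period one. If $1/\phi$ is a polynomial, $\mathcal M$ may instead be all of $\mathcal H(s,L)$.

**(A3)** The distribution $F$ of $\epsilon_i$ lies in a class $\mathcal F$. Either $\mathcal F$ is a single known distribution, or $s\le2$ and $\mathcal F$ contains all symmetric distributions with variance at most one.

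**(A4)** The scales are known, $0\le\sigma_v,\sigma_\epsilon\le1$, $\sigma_v+\sigma_\epsilon\ge1/n$, and $n>p$.

The bounds on $\phi$ are the usual ones for ordinary smooth error, as in Proksch et al. (2020). Integrating $\phi'$ shows that also $|\phi(u)|\le C(1+|u|)^{-\beta}$. The Laplace density has $\beta=2$ and $1/\phi(u)=1+u^2/2$, so it needs no periodicity. In the second case of (A3), $\sigma_\epsilon$ is only an upper bound on the standard deviation of the response error.

Constants $c$ and $C$ depend only on $s$, $L$, $f$, $x$ and fixed auxiliary kernels. In particular, both scales may vary with $n$.

## 3. Consistency of a nonlinear kernel estimator

We call the measurement error *small* if $n\sigma_v^{2s+1}\le\sigma_v^2+\sigma_\epsilon^2$, and *large* otherwise. For small error, let

$$r_n=\left(\frac{\sigma_v^2+\sigma_\epsilon^2}{n}\right)^{s/(2s+1)}. \tag{3.1}$$

For large error, let

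$$r_n=\max\left\{\left(\frac{\sigma_\epsilon^2\sigma_v^{2\beta}}{n}\right)^{s/(2s+2\beta+1)},\ \left(\frac{\sigma_v^{2\beta}}{n}\right)^{s/(2\beta+1)},\ \left(\frac{\sigma_v}{n}\right)^{1/2}\right\}. \tag{3.2}$$

In both cases put $h=r_n^{1/s}$.

For small error a local polynomial is enough. Take the $\min\{n,(p+1)\lceil nh\rceil\}$ design points nearest to $x$. Fit $EP(X_i-\sigma_vv)$ to $Y_i$ by least squares over polynomials $P$ of degree at most $p$. The estimator $\hat m(x)$ is the fitted value $P(x)$.

For large error we deconvolve clipped responses. Let $\psi(y)=\max\{-1,\min(y,1)\}$. Let $K$ be smooth and even, with $0\le K\le1$, support $[-1,1]$, and $K=1$ on $[-\frac12,\frac12]$. For a smooth $g$ supported in $[-1,1]$, with $\hat g(\omega)=\int e^{-\mathrm i\omega u}g(u)\,du$, define

$$g^*_\lambda(u)=\frac1{2\pi}\int e^{\mathrm i\omega u}\frac{\hat g(\omega)}{\phi(\sigma_v\omega/\lambda)}\,d\omega,\qquad w_i=\frac1{n\lambda}\sum_{k\in\mathbb Z}g_\lambda^*\!\left(\frac{X_i-z+k}{\lambda}\right).$$

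The statistics, and their targets under a candidate $(m,F)$, are

$$S=\sum_{i=1}^nw_i\,\psi\!\left(\frac{Y_i-\theta}{\kappa}\right),\qquad \mu_{m,F}=\int g(u)\,\Psi\{m(z+\lambda u)-\theta\}\,du, \tag{3.3}$$

where $\Psi(y)=E_F\,\psi\{(y+\sigma_\epsilon\epsilon)/\kappa\}$.

Put $d_0=\frac12\min(x,1-x)$ and $J=[x-d_0,x+d_0]$. An *index* $(j,z,\lambda,\theta,\kappa)$ consists of

- a kernel $g(u)=u^jK(u)$ with $0\le j\le p-1$;
- a bandwidth $\lambda\in\{\sigma_v,\sigma_v/2,\sigma_v/4,\dots\}$ with $\lambda\ge h/2$, and a center $z$ with $[z-\lambda,z+\lambda]\subset J$;
- a level $\theta\in\mathbb R$ and a clipping width $\kappa\ge r_n$.

The noise level of $S$ and the local scale of a curve are measured by

$$e(\lambda)=\frac{(\sigma_v/\lambda)^\beta}{\sqrt{n\lambda}},\qquad \Lambda_m(t)=\max_{1\le k\le p}|m^{(k)}(t)|^{1/(s-k)} .$$

With $\lambda_m$ the median of $h$, $\Lambda_m(x)$ and $\sigma_v$, set

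$$\pi_m(z,\lambda)=1+\log\left(1+\frac{|z-x|}{\lambda}\right)+\min\left\{\left|\log\frac\lambda h\right|,\left|\log\frac\lambda{\lambda_m}\right|\right\},$$

$$Q(m,F)=\sup\frac{|S-\mu_{m,F}|}{e(\lambda)\,\pi_m(z,\lambda)} . \tag{3.4}$$

The supremum is over all indices, and is zero if there are none. Choose $(\hat m,\hat F)\in\mathcal M\times\mathcal F$ with $Q(\hat m,\hat F)\le\inf Q+1$, and report $\hat m(x)$. The criterion is continuous for the $C^p(J)$ norm and weak convergence of $F$. The choice can therefore be made measurably from a countable dense set.

The ingredients have precedents. The weights are deconvolution kernel weights (Stefanski and Carroll, 1990; Fan and Truong, 1993). Ioannides and Matzner-Løber (2009) applied such weights to indicators of the response under classical error. The fit is a minimum distance estimator in the manner of Yatracos (1985), with scale-dependent penalties in the spirit of Dümbgen and Spokoiny (2001).

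<u>Theorem 1.</u>

*Under (A1)–(A4),*

$$\sup_{m\in\mathcal M,\ F\in\mathcal F}E\{\hat m(x)-m(x)\}^2\le Cr_n^2 .$$

No persistent bias remains, and $\sigma_v$ need not tend to zero. The three terms of (3.2) have separate origins. The first is the cost of deconvolving the response error. The second is the cost of locating fine oscillations of $m$, which is present even when responses are exact. The third replaces the slope term of (1.2). It corresponds to averaging over a window of width $\sigma_v$, with no magnification.

## 4. Asymptotic Optimality

The next theorem shows that Theorem 1 cannot be improved in general, and that nonlinearity is needed to attain it.

<u>Theorem 2.</u>

*Assume (A1), (A2) and (A4).*

*(a) If $\epsilon_i$ is standard normal and $f$ is absolutely continuous with finite Fisher information, then every estimator $\tilde m(x)$ satisfies*

$$\sup_{m\in\mathcal M}E\{\tilde m(x)-m(x)\}^2\ge cr_n^2 .$$

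*(b) If the measurement error is large and $\epsilon_i$ has any distribution with mean zero and variance one, then every linear estimator $\tilde m(x)=\sum l_iY_i$ satisfies*

$$\sup_{m\in\mathcal M}E\{\tilde m(x)-m(x)\}^2\ge c\left\{\frac{(\sigma_v^2+\sigma_\epsilon^2)\,\sigma_v^{2\beta}}{n}\right\}^{2s/(2s+2\beta+1)} . \tag{4.1}$$

When both scales are fixed and positive, $r_n^2$ has the familiar deconvolution order $n^{-2s/(2s+2\beta+1)}$. However, the ratio of $r_n^2$ to (4.1) tends to zero whenever $\sigma_\epsilon/\sigma_v\to0$ and $n\sigma_v^{2s-1}\to\infty$. For fixed $\sigma_v>0$ and $\sigma_\epsilon=0$,

$$r_n^2\asymp n^{-\min\{1,\ 2s/(2\beta+1)\}} .$$

Thus a curve with $s\ge\beta+\frac12$ can be estimated at the parametric rate, while linear estimators remain at the deconvolution rate.

Consider $s=2$, the smoothness studied by Perera and Schucany, with Laplace measurement error and normal response error. By (3.1) and (3.2), a mean squared error of order $n^{-4/5}$ is attainable uniformly over $\mathcal H(2,L)$ if and only if

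$$\sigma_\epsilon\sigma_v^2=O(n^{-2/5}). \tag{4.2}$$

This settles, for these errors, when the correction postulated in their Theorem 2 can succeed. Condition (4.2) allows a fixed $\sigma_v>0$ if $\sigma_\epsilon=O(n^{-2/5})$. In that case no linear estimator does better than $n^{-4/9}$.

## 5. Conclusions

The two error variances enter the variance of a kernel estimator as a sum, but they play different roles in the minimax risk. Under our conditions, deconvolution must magnify the response error, but need not magnify the variation that the measurement error induces through the slope of the curve.

Several questions remain. The estimator needs $s$, $L$ and the measurement error distribution, and we give no fast algorithm for minimizing (3.4). For $s>2$ we have not dispensed with knowledge of $F$. Normal measurement error is not covered by (A1).

## 6. Appendix

We write $\sigma=\sigma_v$, $\tau=\sigma_\epsilon$ and $a=r_n=h^s$.

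### 6.1 Proof of Theorem 1

**Small error.** Here $\sigma\le h$, and (A4) gives $1/(2n)\le h\le2$. In the basis $\{(t-x)/h\}^k$, $0\le k\le p$, the map $P\mapsto EP(\cdot-\sigma v)$ is triangular, with unit diagonal and bounded entries. Its inverse is therefore bounded.

The design points used are equally spaced, number at least $p+1$, lie within $Ch$ of $x$, and span a length at least $ch$. Their normalized Gram matrix in this basis thus has eigenvalues bounded below. Hence $\hat m(x)$ is a combination of $O(nh)$ responses with weights $O\{(nh)^{-1}\}$, and it is unbiased for polynomials of degree at most $p$.

Taylor's theorem and $E|t_i-x|^s\le Ch^s$ bound the bias by $Ch^s$. Since $\mathrm{Var}(Y_i)\le L^2\sigma^2+\tau^2$, the variance is at most $C(\sigma^2+\tau^2)/(nh)=Ch^{2s}$.

**Large error.** Now $n\sigma^{2s-1}>1$ and $n\sigma^{2s+1}>\tau^2$. From (3.2),

$$n^{-1}\le h\le\sigma,\qquad e(h)\le1,\qquad \tau e(h)\le a,\qquad \sigma e(\sigma)\le a. \tag{6.1}$$

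We use three lemmas. The first controls the criterion at the true parameter.

<u>Lemma 1.</u> *If $(m,F)$ is the true parameter, then $P\{Q(m,F)>Cy\}\le Ce^{-y^2/2}$ for $y\ge2$.*

*Proof.* Fix $g$, $z$ and $\lambda$, and put $G=g_\lambda^*$ and $B=(\sigma/\lambda)^\beta$. By (A1), the function $\omega\mapsto1/\phi(\sigma\omega/\lambda)$ and its derivative are bounded by $CB(1+|\omega|)^\beta$. Since $\hat g$ is a Schwartz function, the inequality $\|G\|_1\le C(\|\hat G\|_2+\|\hat G'\|_2)$, applied to $G$ and $G'$, gives $\|G\|_1+\|G'\|_1\le CB$.

Let $W(y)=\lambda^{-1}\sum_kG\{(y-z+k)/\lambda\}$, so that $w_i=W(X_i)/n$. Then

$$\int_0^1|W|\le CB,\qquad \sup|W|+\int_0^1|W'|\le CB/\lambda .$$

As $n\lambda\ge\frac12$, it follows that $\sum w_i^2\le Ce(\lambda)^2$.

Put $R(t)=\Psi\{m(t)-\theta\}$ and $\bar R(y)=ER(y-\sigma v)$. Then $|\bar R|\le1$, and $\bar R$ has Lipschitz constant $C/\sigma$ because $f$ has bounded variation. The Riemann sum $ES=n^{-1}\sum W(X_i)\bar R(X_i)$ therefore differs from $\int_0^1W\bar R$ by at most $CB/(n\lambda)\le Ce(\lambda)$. Moreover,

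$$\int_0^1W\bar R=\frac1\lambda\int_{\mathbb R}G\Big(\frac{y-z}\lambda\Big)\bar R(y)\,dy=\mu_{m,F}.$$

The first equality holds by (A2): either $\bar R$ is periodic, or $G$ is a combination of derivatives of $g$ and so is supported in $[-1,1]$. The second holds because $EG(u+\sigma v/\lambda)=g(u)$.

Next, $\psi\{(y-\theta)/\kappa\}$ is the average of $\mathrm{sign}(y-\theta')$ over $|\theta'-\theta|\le\kappa$. Hence

$$\sup_{\theta,\kappa}|S-ES|\le2\sup_y\Big|\sum w_i\{1(Y_i\le y)-P(Y_i\le y)\}\Big| .$$

Symmetrize with random signs and order the $Y_i$. The inequalities of Lévy and Hoeffding then bound the $L^k$ norm of the right side by $C\sqrt k\,(\sum w_i^2)^{1/2}$. Thus $Z_g(z)=\sup_{\theta,\kappa}|S-\mu_{m,F}|$ has $L^k$ norm at most $C\sqrt k\,e(\lambda)$ for all $k\ge2$.

Differentiating (3.3) in $z$ replaces $g$ by $-g'/\lambda$. On an interval of centers of length at most $\lambda$, containing $z_0$, we therefore have

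$$\sup_z Z_g(z)\le Z_g(z_0)+\lambda^{-1}\int Z_{g'}(z)\,dz .$$

By Minkowski's inequality this supremum obeys the same moment bounds. So it exceeds $Cy\,e(\lambda)$ with probability at most $2e^{-y^2}$.

For each $\lambda$, divide the centers into cells at the points $x+k\lambda$, $k\in\mathbb Z$. Let $\pi$ denote the infimum of $\pi_m$ on a cell. The sum of $e^{-2\pi}$ over all cells and all dyadic $\lambda$ is bounded. For $y\ge2$ we have $y^2\pi^2\ge y^2/2+2\pi$, so a union bound completes the proof. ∎

The second lemma supplies a polynomial that suppresses unwanted crossings of a level. Its proof uses the classical device of weighted Fekete points.

<u>Lemma 2.</u> *(a) Let $I$ be a compact interval containing $0$, and let $V\in C^r(I)$ satisfy $0<\max|V^{(r)}|\le3\min|V^{(r)}|$. There is a polynomial $q$ of degree at most $r$ with $q(0)=V(0)$ and $|q|\le(4r+3)|V|$ on $I$.*

*(b) Let $\alpha=1/(2p)$. If $q$ has degree at most $p$ and $q(0)\ne0$, then $\rho^{-1}\int_{-\rho}^\rho|q|^{-\alpha}\le C|q(0)|^{-\alpha}$ for every $\rho>0$.*

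*Proof.* (a) For $r=0$ take $q=V(0)$. Otherwise let $U=|V|+\eta$ with $\eta>0$. Choose $y_1,\dots,y_r\in I$ to maximize $\prod_{i<j}|y_i-y_j|\big/\prod_iU(y_i)$. Replacing $y_i$ by $t$ shows that the Lagrange basis polynomials satisfy $|L_i(t)|U(y_i)\le U(t)$. Hence the interpolant $P=\sum V(y_i)L_i$ has $|P|\le rU$.

With $N(t)=\prod(t-y_i)/r!$, the remainder formula gives $V(t)-P(t)=V^{(r)}(\xi_t)N(t)$ for some $\xi_t\in I$. Thus $|V^{(r)}(\xi_t)N(t)|\le(r+1)U(t)$. The polynomial $q=P+V^{(r)}(\xi_0)N$ has $q(0)=V(0)$ and $|q|\le(4r+3)U$. Let $\eta\to0$ along a subsequence on which $q$ converges.

(b) Write $q(t)=q(0)\prod(1-t/\zeta_j)$ and apply Hölder's inequality. It suffices to bound the average of $|1-t/\zeta|^{-1/2}$ over $[-\rho,\rho]$. If $|\zeta|\ge2\rho$, the function is at most $\sqrt2$. Otherwise it is at most $(2\rho)^{1/2}|t-\mathrm{Re}\,\zeta|^{-1/2}$, whose average is bounded. ∎

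The third lemma shows that the targets in (3.3) distinguish curves that differ at $x$. Put

$$\nu=\frac{\min(1,s-1)}{16s},\qquad\gamma=\frac{\nu}{4p\beta}.$$

<u>Lemma 3.</u> *There is a constant $A$ with the following property. Let $(m_1,F_1)$ and $(m_2,F_2)$ be candidates with targets $\mu_1$ and $\mu_2$, and suppose that $|m_1(x)-m_2(x)|\ge Aa$. Then there are a number $\Gamma\ge|m_1(x)-m_2(x)|/a$ and an index for which*

$$|\mu_1-\mu_2|\ge c\,\Gamma^\nu e(\lambda),\qquad \pi_{m_1}(z,\lambda)+\pi_{m_2}(z,\lambda)\le C\log\Gamma. \tag{6.2}$$

*Proof.* The symbol $o(\cdot)$ refers to $\Gamma\to\infty$, uniformly in everything else. We take $A$ large enough for all such comparisons to apply. Until Step 4 we assume $F_1=F_2$.

By Chebyshev's inequality, if $\kappa\ge4\tau$ then $\Psi'(y)=\kappa^{-1}P(|y+\tau\epsilon|<\kappa)$ satisfies

$$\Psi'(y)\ge\frac3{4\kappa}\quad(|y|\le\kappa/2),\qquad 0\le\Psi'(y)\le\frac{C\kappa}{(\kappa+|y|)^2}\quad(y\in\mathbb R). \tag{6.3}$$

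Let $\delta=m_1-m_2$. Taylor's theorem and the equivalence of norms on polynomials show that, on any interval of length $\rho$,

$$\sup|\delta^{(k)}|\le C(\rho^{-k}\sup|\delta|+\rho^{s-k}),\qquad1\le k\le p. \tag{6.4}$$

*Step 1. Choice of a center.* Let $d(t)=d_0-|t-x|$ and

$$T(t)=(1+|t-x|/h)^\gamma\{d_0/d(t)\}^{1/\gamma}.$$

Let $x_1$ maximize $|\delta|/T$ in the interior of $J$. By symmetry assume $D=\delta(x_1)>0$, and put $\Gamma=D/a$. Since $T(x)=1$, we have $\Gamma\ge T(x_1)|\delta(x)|/a$. It follows that

$$|x_1-x|\le h\Gamma^{1/\gamma},\qquad d(x_1)\ge d_0\Gamma^{-\gamma}. \tag{6.5}$$

Maximality also gives

$$|\delta(t)|\le CD(1+|t-x_1|/h)^\gamma\quad\text{for }|t-x_1|\le d(x_1)/2. \tag{6.6}$$

Define $\ell=\min\{\sigma,h\Gamma^{1/(4s)}\}$ and $\bar\ell=h\Gamma^{1/(2s)}$. Then $h\le\ell=o(\bar\ell)$ and $\bar\ell^s=o(D)$. Since $D\le2L$, we have $\bar\ell\le C\Gamma^{-1/(2s)}=o\{d(x_1)\}$. By (6.4) and (6.6), on $[x_1-\bar\ell,x_1+\bar\ell]$,

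$$|\delta'|\le CD\Gamma^{\gamma/(2s)}/\bar\ell=o(D/\ell).$$

Let $z$ maximize $|m_1'|$ on $[x_1-\ell,x_1+\ell]$, and write

$$b=|m_1'(z)|,\qquad u(t)=m_1(z+t)-m_1(z),\qquad\Delta(t)=\delta(z+t).$$

For $|t|\le\ell$ we then have $D/2\le\Delta(t)\le2D$ and $|\Delta'(t)|\le D/\ell$. Also $|u(t)|\le b|t|$ on an interval $I_0$, which is either $[0,\ell]$ or $[-\ell,0]$. Taking $\theta=m_1(z)$ gives

$$\mu_1-\mu_2=\frac1\lambda\int(t/\lambda)^jK(t/\lambda)\,[\Psi\{u(t)\}-\Psi\{u(t)-\Delta(t)\}]\,dt. \tag{6.7}$$

*Step 2. The flat case, $b\ell\le\Gamma^\nu(\tau+D)$.* Take $j=0$, the dyadic bandwidth $\lambda\in(\ell/2,\ell]$, and $\kappa=6\Gamma^\nu(\tau+D)$. The integrand in (6.7) is nonnegative. On $I_0$ both arguments of $\Psi$ lie in $[-\kappa/2,\kappa/2]$. So (6.3) gives

$$\mu_1-\mu_2\ge cD/\kappa\ge c\,\Gamma^{-\nu}\min(1,D/\tau). \tag{6.8}$$

By (6.1), $\tau e(\lambda)\le CD/\Gamma$. The first part of (6.2) therefore follows once we show that $e(\ell)\le C\Gamma^{-2\nu}$.

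If $\ell=h\Gamma^{1/(4s)}$, this follows from $e(h)\le1$. If $\ell=\sigma$, then $a\ge(\sigma/n)^{1/2}$ and $n\sigma^{2s-1}>1$ give

$$\Gamma\le2L(n/\sigma)^{1/2}\le2L(n\sigma)^{s/(2s-2)}.$$

Hence $e(\sigma)=(n\sigma)^{-1/2}\le C\Gamma^{-(s-1)/s}$, as required.

*Step 3. The steep case, $b\ell>\Gamma^\nu(\tau+D)$.* Let $\Lambda=\Lambda_{m_1}(z)$. Then $\Lambda\le C$ and $\Lambda^{s-1}\ge b\ge\Gamma^\nu\ell^{s-1}$, so $\ell=o(\Lambda)$. Take $\kappa=6(\tau+D)$. Let $\lambda$ be the largest of $\sigma,\sigma/2,\dots$ not exceeding $\min\{c_0\Lambda,d(x_1)/4\}$, where $c_0<1$ is a small constant.

Then $\lambda\ge\ell$, and (6.6) applies throughout $[z-\lambda,z+\lambda]$. With $\Lambda_0=\min(\Lambda,\sigma)\in[h,\sigma]$, (6.5) gives

$$c\,\Gamma^{-\gamma}\Lambda_0\le\lambda\le\Lambda_0. \tag{6.9}$$

The function $y^se(y)$ is a power of $y$. By (6.1) it is at most $a$ at both ends of $[h,\sigma]$, and hence throughout. This, or $\sigma e(\sigma)\le a$ when $\Lambda>\sigma$, shows that $\Lambda_0\Lambda^{s-1}e(\Lambda_0)\le Ca$. By (6.9), $\lambda\Lambda^{s-1}e(\lambda)\le C\Gamma^{\gamma\beta}a$. Since $1-\gamma\beta\ge\nu$, it is enough to find $j$ with

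$$|\mu_1-\mu_2|\ge\frac{cD}{\lambda\Lambda^{s-1}}. \tag{6.10}$$

Choose $k$ with $|u^{(k)}(0)|=\Lambda^{s-k}$. If $c_0$ is small enough, Taylor's theorem gives, for $|t|\le\lambda$,

$$|u^{(k)}(t)-u^{(k)}(0)|\le\tfrac12\Lambda^{s-k},\qquad|u'(t)|\le C\Lambda^{s-1}.$$

The function $V(t)=u(t)/t$ has $V^{(k-1)}(t)=\int_0^1y^{k-1}u^{(k)}(yt)\,dy$, so Lemma 2(a) applies with $r=k-1$. After a possible change of sign, we obtain a polynomial $q$ of degree at most $p-1$ with

$$q(0)=b,\qquad|q(t)|\le C|u(t)/t|\le C\Lambda^{s-1}\quad(|t|\le\lambda). \tag{6.11}$$

In particular $|q|\le Cb$ on $I_0$. By the equivalence of norms on polynomials, $|q'|\le Cb/\ell$ on $[-\ell,\ell]$. Thus $q\ge b/2$ for $|t|\le c_1\ell$, with a constant $c_1\le\frac12$. Consider

$$\mathcal I=\int K(t/\lambda)\,q(t)\,[\Psi\{u(t)\}-\Psi\{u(t)-\Delta(t)\}]\,dt .$$

For $|t|\le c_1\ell$ the integrand is nonnegative. On the part of $I_0$ where $|t|\le(\tau+D)/b=o(\ell)$, it is at least $cbD/\kappa$ by (6.3). The region $|t|\le c_1\ell$ therefore contributes at least $cD$.

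For $c_1\ell\le|t|\le\lambda$, put $\Omega=(|t|/h)^\gamma$, which is bounded below. By (6.6), $|\Delta|\le CD\Omega$. Using (6.3) when $|u|\ge2|\Delta|$, and $|\Psi|\le1$ otherwise, we find

$$|u|\,|\Psi(u)-\Psi(u-\Delta)|\le C|\Delta|\min\left\{1,\frac{\kappa+|\Delta|}{|u|}\right\}\le CD\Omega^2\left(\frac\kappa{|u|}\right)^\alpha .$$

By (6.11), the integrand of $\mathcal I$ is at most $CD\Omega^2|t|^{-1}\{\kappa/|tq(t)|\}^\alpha$ in absolute value. Lemma 2(b) bounds its integral over $\rho\le|t|\le2\rho$ by $CD(\rho/h)^{2\gamma}\{\kappa/(b\rho)\}^\alpha$. Since $2\gamma<\alpha$, summing over $\rho=c_1\ell,2c_1\ell,4c_1\ell,\dots$ gives at most

$$CD(\ell/h)^{2\gamma}\{\kappa/(b\ell)\}^\alpha\le CD\,\Gamma^{\gamma/(2s)-\nu\alpha}=o(D).$$

Thus $\mathcal I\ge cD$. By (6.11), the coefficients of $q$ in the powers $(t/\lambda)^j$ are at most $C\Lambda^{s-1}$ in absolute value. Comparison with (6.7) proves (6.10).

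*Step 4. Unknown symmetric errors.* Now $s\le2$ and $p=1$, and the functions $\Psi_1,\Psi_2$ belonging to $F_1,F_2$ are odd. Keep $z$, $\lambda$ and $\kappa$ as above, but take $j=0$ and $\theta=\{m_1(z)+m_2(z)\}/2$.

Let $b_1=m_1'(z)$ and $b_2=-m_2'(z)$, so that $\big||b_i|-b\big|\le D/\ell$. Taylor's theorem and $\int K(t/\lambda)\Psi_i(b_it)\,dt=0$ give

$$\mu_1-\mu_2\ge\frac1\lambda\sum_{i=1}^2\int K(t/\lambda)\,[\Psi_i(b_it+D/4-L|t|^s)-\Psi_i(b_it)]\,dt .$$

Since $\ell^s=o(D)$, the bracket is nonnegative for $|t|\le\ell$. It is at least $cD/\kappa$ if also $|b_it|\le\kappa/3$. In the flat case both conditions hold for all $|t|\le\lambda$, which gives (6.8).

In the steep case $b/2\le|b_i|\le2b$, and the interval $|t|\le\kappa/(6b)$ contributes at least $cD/b$ to each integral. To bound the negative part, write $\Psi_i(y)=2P(Z\le y)-1$. Here $Z$ is the sum of $-\tau\epsilon$ and an independent uniform variable on $[-\kappa,\kappa]$. The negative part of the bracket is at most $2P(|Z-b_it|\le L|t|^s)$.

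Since $\Lambda^{s-1}=b$, a small $c_0$ ensures $L|t|^s\le|b_it|/2$ for $|t|\le\lambda$. The event just described then forces $|t|\le2|Z/b_i|$, and so confines $t$ to a set of length at most $C|Z/b|^s/b$. As $s\le2$ and $EZ^2\le2\kappa^2$, the negative part integrates to at most

$$C(\kappa/b)^s/b\le C\ell^s/b=o(D/b).$$

This proves (6.10).

*Step 5. The penalties.* By (6.5), $|z-x|\le Ch\Gamma^{1/\gamma}$, so $\log(1+|z-x|/\lambda)\le C\log\Gamma$. In the flat case $|\log(\lambda/h)|\le C\log\Gamma$, which suffices.

In the steep case, Taylor's theorem gives $\Lambda_m(t')\le C\{\Lambda_m(t)+|t-t'|\}$ for all $t,t'$. Hence $h+\Lambda$ and $h+\Lambda_{m_1}(x)$ agree within a factor $\Gamma^C$. On $[x-h,x+h]$ we have $|\delta|\le DT\le CD$, so (6.4) gives $\Lambda_\delta(x)\le h\Gamma^C$. Therefore $h+\Lambda_{m_2}(x)$ also agrees with these quantities within a factor $\Gamma^C$. By (6.9), $|\log(\lambda/\lambda_{m_i})|\le C\log\Gamma$ for $i=1,2$. ∎

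To finish the proof of Theorem 1, let $Q$ be the value of (3.4) at the true parameter, so that $Q(\hat m,\hat F)\le Q+1$. If $|\hat m(x)-m(x)|\ge Aa$, Lemma 3 and the triangle inequality give $c\Gamma^\nu\le C(1+Q)\log\Gamma$. In all cases, then,

$$|\hat m(x)-m(x)|\le Ca(1+Q)^{2/\nu}.$$

By Lemma 1, the square of the right side has expectation at most $Ca^2$. ∎

### 6.2 Proof of Theorem 2

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If the data distributions under $m_0$ and $m_1$ have $H^2\le1$, then every estimator has mean squared error at least $c\{m_1(x)-m_0(x)\}^2$ under one of them. Recall that $H^2$ is subadditive over independent observations, and does not decrease when further variables are revealed.

Let $\xi$ be smooth and supported in $[-\frac14,\frac14]$, with $0\le\xi\le1=\xi(0)$. All perturbations below are extended with period one, so they serve for both versions of (A2). An arc of length $\rho$ on $\mathbb R/\mathbb Z$ contains at most $n\rho+1$ design points.

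**A vertical perturbation.** Suppose that the measurement error is small and $\tau\ge\sigma$. Let $\rho=(\tau^2/n)^{1/(2s+1)}\ge1/(2n)$. Take $m_0=0$ and $m_1(t)=c\rho^s\xi\{(t-x)/\rho\}$. Revealing the $t_i$ gives

$$H^2\le\frac{\sum Em_1(t_i)^2}{4\tau^2}\le\frac{c^2\rho^{2s}(n\rho+1)}{4\tau^2}\le1$$

for small $c$. This proves (a) in this case.

**A horizontal perturbation.** In all other cases $\sigma\ge1/(2n)$. Put

$$\rho=\max\{\sigma,(\sigma^2/n)^{1/(2s+1)}\},\qquad\eta=c\sigma(n\rho)^{-1/2}\le c\rho^s .$$

Choose a periodic $m_0\in\mathcal H(s,L/2)$ with $m_0(t)=c_2(t-x)$ for $|t-x|\le\frac14$, where $c_2>0$. Let $B=[x-\rho/4,x+\rho/4]+\mathbb Z$. Define $\chi$ by extending $\chi(t)-t=\eta\,\xi\{(t-x)/\rho\}$ periodically.

For small $c$, we have $\frac12\le\chi'\le\frac32$, and $\chi$ maps each component of $B$ onto itself. Thus $m_1=m_0\circ\chi=m_0+c_2(\chi-\mathrm{id})$ belongs to $\mathcal M$, and $m_1(x)-m_0(x)=c_2\eta$.

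It suffices to compare the distributions of $t_i$ and $\chi(t_i)$. Let $g_i$ be the square root of the density of $t_i$. Finite Fisher information gives $\int g_i'^2\le C/\sigma^2$. The squared Hellinger distance between the two distributions is

$$\int\left(\sqrt{\chi'}\,g_i\circ\chi-g_i\right)^2\le C\eta^2\int_B\left(g_i'^2+\rho^{-2}g_i^2\right).$$

Here we have written $g_i\{\chi(t)\}-g_i(t)$ as an integral of $g_i'$, and used the Cauchy–Schwarz inequality and a change of variable. The $g_i$ are translates of one another by multiples of $1/n$. Summing over $i$ therefore gives $H^2\le C\eta^2(n\rho+1)/\sigma^2\le1$ for small $c$.

For small error with $\sigma>\tau$, $\eta$ has the order of (3.1). For large error, $\rho=\sigma$ and $\eta$ has the order of the third term of (3.2).

**A rearrangement of bumps.** Suppose that the measurement error is large, and let $h_0\in[1/n,\sigma]$. For a small constant $c_3$, choose $\rho\in[c_3h_0/2,c_3h_0]$ so that $1/\rho$ is an even integer. Let $N=\lceil\beta\rceil$, and take $c_3\le2^{-N}$.

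For $0\le j<1/\rho$, let $a_{0j}\in\{0,1\}$ be the parity of the sum of the binary digits of $j$. Put $a_{1j}=1-a_{0j}$ for $j<2^N$, and $a_{1j}=a_{0j}$ otherwise. These are the sequences of Prouhet (1851), and

$$\sum_j(a_{1j}-a_{0j})\zeta^j=\prod_{l=0}^{N-1}(1-\zeta^{2^l}). \tag{6.12}$$

In both sequences, each pair of positions $2j,2j+1$ contains exactly one 1. Define

$$m_k(t)=c_4\rho^s\sum_ja_{kj}\,\xi\left(\frac{t-x}\rho-j\right),\qquad k=0,1 .$$

For a small $c_4$, the functions $m_0$, $m_1$ and $m_1-m_0$ lie in $\mathcal M$. Also $m_1(x)-m_0(x)=c_4\rho^s$.

Let $\tilde f$ be the density of $-\sigma v$ modulo one, and put $\Phi(t)=\sum_j(a_{1j}-a_{0j})\tilde f(t+j\rho)$. Parseval's identity, (6.12) and the upper bound on $|\phi|$ give

$$\int_0^1\Phi^2\le C\sum_{k\ne0}(\sigma|k|)^{-2\beta}\min(1,\rho|k|)^{2N}\le C\rho^{-1}(\rho/\sigma)^{2\beta}.$$

With $\Phi_i(y)=\rho\,\Phi(x+\rho y-X_i)$, it follows that

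$$\sum_i\int_{-1/2}^{1/2}\Phi_i^2\le\rho(n\rho+1)\int_0^1\Phi^2\le Cc_3^{2\beta}e(h_0)^{-2}. \tag{6.13}$$

Write $t_i=x+\rho(j+y)$ modulo one, with $-\frac12\le y<\frac12$, and reveal $y$. Under $m_k$, the joint density of $y$ and the event $a_{kj}=1$ is

$$p_{ik}(y)=\rho\sum_ja_{kj}\tilde f\{x+\rho(j+y)-X_i\}.$$

Let $\bar p_{ik}$ be the corresponding density for $a_{kj}=0$. Each of $2p_{ik}$ and $2\bar p_{ik}$ is a Riemann sum for $\int_0^1\tilde f=1$ with mesh $2\rho$. The variation of $\tilde f$ is at most $C/\sigma$. Hence $p_{ik}\ge\frac14$ and $\bar p_{ik}\ge\frac14$ for small $c_3$. Also $p_{i1}-p_{i0}=\bar p_{i0}-\bar p_{i1}=\Phi_i$.

Let $P_y$ and $P_*$ be the normal distributions with variance $\tau^2$ and means $c_4\rho^s\xi(y)$ and $0$. They are point masses if $\tau=0$. The joint distribution of $(y,Y_i)$ is $dy\,(p_{ik}P_y+\bar p_{ik}P_*)$. Therefore

$$H^2\le4\sum_i\int\Phi_i(y)^2\int\frac{(dP_y-dP_*)^2}{dP_y+dP_*}\,dy\le Cc_3^{2\beta}\min\left(1,\frac{h_0^{2s}}{\tau^2}\right)e(h_0)^{-2}.$$

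Take $h_0^s$ to be the larger of the first two terms of (3.2). Then $h_0\in[1/n,\sigma]$, and the last expression is at most $Cc_3^{2\beta}$, which is at most one for small $c_3$. Together with the horizontal perturbation, this completes the proof of (a).

**Linear estimators.** Use the last construction with

$$h_0=\{(\sigma^2+\tau^2)\sigma^{2\beta}/n\}^{1/(2s+2\beta+1)}\in[1/n,\sigma].$$

For $\delta=m_1-m_0$ we have $E\delta(t_i)=c_4\rho^s\int\xi\,\Phi_i$. By (6.13),

$$\sum_i\{E\delta(t_i)\}^2\le Ch_0^{2s}e(h_0)^{-2}=C(\sigma^2+\tau^2).$$

Put $M^2=(\sigma^2+\tau^2)\sum l_i^2$. By the Cauchy–Schwarz inequality, the absolute bias of $\sum l_iY_i$ at the curve $\delta$ is at least $ch_0^s-CM$.

Small multiples of $\cos2\pi t$ and $\sin2\pi t$ also belong to $\mathcal M$. Since $v$ has a density and variance one,

$$\mathrm{Var}(\cos2\pi t_i)+\mathrm{Var}(\sin2\pi t_i)=1-|\phi(2\pi\sigma)|^2\ge c\sigma^2$$

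for $\sigma\le1$. At one of these two curves, the estimator therefore has variance at least $cM^2$. Whatever the value of $M$, its maximum mean squared error is at least $ch_0^{2s}$, which is (4.1). ∎

## References

Berkson, J. (1950), Are There Two Regressions?, *Journal of the American Statistical Association*, 45, 164-180.

Carroll, R.J., Delaigle, A. and Hall, P. (2007), Non-parametric Regression Estimation from Data Contaminated by a Mixture of Berkson and Classical Errors, *Journal of the Royal Statistical Society*, B69, 859-878.

Delaigle, A. (2008), An Alternative View of the Deconvolution Problem, *Statistica Sinica*, 18, 1025-1045.

Delaigle, A., Hall, P. and Qiu, P. (2006), Nonparametric Methods for Solving the Berkson Errors-in-Variables Problem, *Journal of the Royal Statistical Society*, B68, 201-220.

Dümbgen, L. and Spokoiny, V.G. (2001), Multiscale Testing of Qualitative Hypotheses, *Annals of Statistics*, 29, 124-152.

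Durot, C. and Mukherjee, D. (2024), Minimax Optimal Rates of Convergence in the Shuffled Regression, Unlinked Regression, and Deconvolution under Vanishing Noise, arXiv:2404.09306.

Fan, J. and Truong, Y.K. (1993), Nonparametric Regression with Errors in Variables, *Annals of Statistics*, 21, 1900-1925.

Holzmann, H. and Meister, A. (2024), Multivariate Root-n-Consistent Smoothing Parameter Free Matching Estimators and Estimators of Inverse Density Weighted Expectations, arXiv:2407.08494.

Ioannides, D.A. and Matzner-Løber, E. (2009), Regression Quantiles with Errors-in-Variables, *Journal of Nonparametric Statistics*, 21, 1003-1015.

Meister, A. (2010), Nonparametric Berkson Regression under Normal Measurement Error and Bounded Design, *Journal of Multivariate Analysis*, 101, 1179-1189.

Perera, N.D. and Schucany, W.R. (undated), Nonparametric Regression with Measurement Error, Technical Report SMU/DS/TR-278, Southern Methodist University.

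Priestley, M.B. and Chao, M.T. (1972), Non-Parametric Function Fitting, *Journal of the Royal Statistical Society*, B34, 385-392.

Proksch, K., Bissantz, N. and Holzmann, H. (2020), Simultaneous Inference for Berkson Errors-in-Variables Regression under Fixed Design, arXiv:2009.00936.

Prouhet, E. (1851), Mémoire sur Quelques Relations entre les Puissances des Nombres, *Comptes Rendus de l'Académie des Sciences*, 33, 225.

Rimal, R. and Pensky, M. (2018), Density Deconvolution with Small Berkson Errors, arXiv:1810.07016.

Schennach, S.M. (2013), Regressions with Berkson Errors in Covariates: A Nonparametric Approach, *Annals of Statistics*, 41, 1642-1668.

Stefanski, L.A. and Carroll, R.J. (1990), Deconvoluting Kernel Density Estimators, *Statistics*, 21, 169-184.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Wang, L. (2004), Estimation of Nonlinear Models with Berkson Measurement Errors, *Annals of Statistics*, 32, 2559-2579.

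Yatracos, Y.G. (1985), Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy, *Annals of Statistics*, 13, 768-774.
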